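# Block versus Joint Majorization-Minimization for Nonnegative Tensor Decompositions: How Often Must the Data Be Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint majorization-minimization (MM) has been proposed to reduce the memory traffic of multiplicative updates under β-divergences. We prove that it saves reads which no exact implementation of the classical block updates can save.

Consider an $I\times\cdots\times I$ tensor of fixed order $N\ge3$, a fixed rank $R\ge2$, and $\beta\in[0,2)$. Programs use exact arithmetic, random access to the data, and $S$ words of writable memory. As $I\to\infty$, for almost every positive initialization and data tensor, a fixed number $K$ of block updates needs $\lceil K/2\rceil-o(1)$ passes if $S=o(I^N)$. It needs $K-o(1)$ passes if $N\ge4$ and $S=o(I^{N-2})$. Both bounds are attained.

A joint CP sweep takes one pass with $S=O(I)$ when $\beta=1$. For $\beta\ne1$ and $1\le m<N$, it takes $\lceil N/(m+1)\rceil$ passes with $S=O(I^m)$, which is optimal for $S=o(I^{m+1})$. The same tradeoff holds for a sweep of CP alternating least squares. For $\beta=1$, $N\ge4$ and logarithmic rank, the separation of $N$ passes against one persists in finite precision, for deterministic programs with a fixed read order.

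## 1. Introduction

Nonnegative CP and Tucker models are commonly fitted by multiplicative updates, one factor at a time. A direct implementation reads the whole tensor for every factor. Leplat [1] compares this block scheme, B-CoMM, with a joint scheme, J-CoMM, which keeps one majorizer for an entire sweep. The experiments in [1] show similar progress per sweep and shorter running times for J-CoMM, which is designed to reduce recomputation and memory traffic.

Such experiments compare particular programs. They leave open whether a better program could produce the block iterates just as cheaply, by changing the contraction order, storing coded summaries of the data, or using an unnoticed identity. We answer this question for the number of reads, allowing all of these possibilities.

The table gives the optimal number of passes for one CP sweep in exact arithmetic, on almost every input and up to any fixed tolerance. The workspace satisfies $CI^m\le S\le cI^{m+1}$ for suitable constants $C,c>0$, and $I$ is large.

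| Workspace exponent | Block MM | Joint MM, $\beta\ne1$ | Joint MM, $\beta=1$ |
|---|---|---|---|
| $1\le m\le N-3$ | $N$ | $\lceil N/(m+1)\rceil$ | $1$ |
| $m=N-2$ | between $\lceil N/2\rceil$ and $N$ | $2$ | $1$ |
| $m=N-1$ | $\lceil N/2\rceil$ | $1$ | $1$ |

**Contributions.**

- **Lower bounds for block MM.** They apply to every exact program with the stated workspace. They cover CP and the factor updates of Tucker models with equal ranks (Theorem 4.1).
- **The memory–read tradeoff for joint MM.** For $\beta\ne1$, one joint CP sweep has the same tradeoff as one sweep of alternating least squares (ALS). We determine it for both methods (Theorem 5.1).
- **A finite-precision separation.** For $\beta=1$, $N\ge4$ and logarithmic rank, even a factor-two approximation of a block sweep needs nearly $N$ passes from a deterministic small-memory program with a fixed read order (Theorem 4.2).

**Paper organization.** Section 2 discusses earlier work, and Section 3 defines the updates and the computational model. Sections 4 and 5 state the lower bounds. Section 6 gives matching algorithms, and Section 7 concludes. Appendix A contains the common tools, and Appendices B–D complete the proofs.

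## 2. Background and Related Work

**Block and joint MM.** Févotte and Idier [2] derived the block updates for general $\beta$. Marmin, Goulart and Févotte [3] introduced joint MM for matrices and compared the operation counts of the two schemes. Leplat [1] extended joint MM to CP and Tucker, and Hood and Schein [4] treat block updates for general einsum models.

**Data movement in tensor computations.** The closest lower bounds are those of Ballard, Knight and Rouse [5] for a single matricized-tensor-times-Khatri–Rao product. In the tradition of Hong and Kung [6], they concern schedules of a prescribed set of multiplications. Our bounds concern several dependent updates and prescribe only the output. Our upper bounds combine two known devices: reuse of partial contractions across modes [7, 8], and the row-by-row evaluation of $M^\top(Mv)$ in one pass.

**Lower-bound techniques.** Abelson [9] used derivatives to bound the communication of real numbers. Alon and Maass [10] obtained communication protocols from fixed access sequences. Eliminating rounds one at a time comes from pointer chasing [11, 12]. We combine these ideas into a differential form of round elimination, whose dimension count resembles the use of Terracini's lemma for secant varieties.

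## 3. Preliminaries

### 3.1 Notation and models

A *cell* is a multi-index $i\in[I]^N$. A mode-$n$ *slice* is the set of cells with a given value of $i_n$. Products $\odot$, quotients and powers of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. Throughout, $N\ge3$ and $\beta\in[0,2)$ are fixed. So is $R\ge2$, except in the finite-precision results.

The model is
$$\widehat X(\Theta)=\mathcal G\times_1A^{(1)}\cdots\times_NA^{(N)},\qquad A^{(n)}\in\mathbb R^{I\times R}.$$
For CP, $\mathcal G$ is the diagonal tensor with unit diagonal. For Tucker, it is a positive $R\times\cdots\times R$ tensor and is part of $\Theta$. Write $A^{(n)}_p$ for row $p$, and let $s^{(n)}(i;\Theta)\in\mathbb R^R$ be the gradient of $\widehat X_i$ with respect to $A^{(n)}_{i_n}$.

### 3.2 The updates

Let $\gamma=1/(2-\beta)$ for $\beta<1$ and $\gamma=1$ otherwise. The block update of mode $n$ is $A^{(n)}_p\leftarrow A^{(n)}_p\odot(\mathrm{Num}(p)/\mathrm{Den}(p))^\gamma$, where
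$$\mathrm{Num}(p)=\sum_{i:\,i_n=p}X_i\widehat X_i^{\beta-2}s^{(n)}(i;\Theta),\qquad
\mathrm{Den}(p)=\sum_{i:\,i_n=p}\widehat X_i^{\beta-1}s^{(n)}(i;\Theta).$$

A joint sweep [1] starts at a reference $\widetilde\Theta$, with reconstruction $\widetilde X$, and updates each block once. It uses these formulas with $\widetilde X$ in place of $\widehat X$. Inside $s^{(n)}$, each block $Z$ is replaced by $\chi_1(Z)$ in the numerator and by $\chi_2(Z)$ in the denominator:
$$\chi_1(Z)=\widetilde Z^{2-\beta}\odot Z^{\beta-1},\qquad
\chi_2(Z)=\begin{cases}Z,&\beta<1,\\ \widetilde Z^{1-\beta}\odot Z^\beta,&\beta\ge1.\end{cases}$$
In a Tucker sweep we update the core last.

CP-ALS uses $\mathrm{Num}(p)=\sum_{i:\,i_n=p}X_is^{(n)}(i;\Theta)$. It obtains the new row by multiplying this vector by the inverse Gram matrix of the Khatri–Rao product of the other factors.

All three methods have the following form. Step $j$ updates mode $n(j)\in[N]$, where $n(j)\equiv j\pmod N$, and takes $\Theta_{j-1}$ to $\Theta_j$. Its numerator is
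$$\mathrm{Num}_j(p)=\sum_{i:\,i_{n(j)}=p}X_if_j(i),\tag{3.1}$$
where $f_j(i)\in\mathbb R^R$ depends on $X$ only through $\Theta_{j-1}$. The new row $p$ is an analytic function of $\Theta_{j-1}$ and $\mathrm{Num}_j(p)$, with invertible derivative in the latter. We write $K$ for the number of steps.

### 3.3 Computational model

The tensor is read-only. A *program* has $S$ real registers and unlimited discrete memory, and may depend on $\Theta_0$. It can:

- read any entry of $X$ into a register;
- apply analytic operations, on their open domains, to its registers;
- compare values and branch.

It must halt with the factors of $\Theta_K$ in its registers. Only reads are charged, and a *pass* means $I^N$ reads in any order.

There are countably many finite execution paths. Outside a null set, every analytic test is either nonzero or locally identically zero. Hence the execution path is constant near almost every input.

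**Definition 3.1.** A computation *needs $P$ passes below $I^k$* if, for every $\eta>0$, there are $c>0$ and $I_0$, depending only on $N,R,K,\eta$, with the following property for $I\ge I_0$ and almost every positive $\Theta_0$. Any program with $S\le cI^k$ that is correct on an open set of positive tensors makes more than $(P-\eta)I^N$ reads on almost every tensor of that set.

The definition is local in $X$. Our bounds therefore also apply to the floored updates of [1] on any open set where the floor is inactive.

### 3.4 Generic inputs

A property is *generic* if it holds outside the zero set of a nonzero analytic function (a rational function for ALS). A generic property of positive pairs $(X,\Theta_0)$ holds, for almost every $\Theta_0$, at almost every $X$.

If $X=\widehat X(\Theta_0)$, then $\Theta_j=\Theta_0$ for every $j$. Consequently, any generic property of the parameters holds at all of $\Theta_0,\dots,\Theta_K$ for generic $(X,\Theta_0)$.

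## 4. Read Complexity of Block Majorizers

**Theorem 4.1 (Block MM).** Consider $K$ consecutive block factor updates, for CP or for Tucker with the core held fixed.

1. They need $\lceil K/2\rceil$ passes below $I^N$.
2. If $N\ge4$, they need $K$ passes below $I^{N-2}$.

The theorem covers $T$ CP sweeps with $K=NT$. With $K=N$, it gives lower bounds for one Tucker sweep.

*Proof.* A program that reads too little leaves large sets of cells unread during successive periods. We perturb the first set so that a factor row changes while the program's state does not. As that row varies, the weights $\widehat X_i^{\beta-2}$ produce more independent linear functionals of the next set than the program can have retained. The perturbation therefore passes to the next period, and eventually changes the required output without changing the final state. The details are in Appendices A and B. ∎

The obstruction also occurs in finite precision. In the next statement zero entries are allowed, and cells with $X_i=0$ are omitted from the numerators.

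**Theorem 4.2 (Finite precision).** Let $\beta=1$, $N\ge4$, $\eta>0$ and $R=2N^2\lceil\log_2I\rceil$. There are $c,C>0$ such that the following holds for large $I$. Consider a deterministic program that

- has at most $cI^{N-2}/\log^3I$ bits of writable memory and free access to $\Theta_0$;
- reads $X$ in an order independent of $X$ and $\Theta_0$;
- returns every entry of $A^{(N)}$ after one block CP sweep to within a factor of two, for all nonnegative rational inputs with at most $C\log I$ bits per entry on which the sweep is defined.

Then it makes more than $(N-\eta)I^N$ reads.

*Proof.* We construct inputs on which each update looks up a table at the address produced by the preceding update. A pointer-chasing argument then applies. See Appendix D. ∎

## 5. Read Complexity of Joint Majorizers

Freezing the reconstruction makes the CP numerators multilinear in the transformed factors. Within one sweep,
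$$f_j(i)=\omega_i\bigodot_{l<j}y_l(i_l)\odot\bigodot_{l>j}\widetilde A^{(l)}_{i_l},\tag{5.1}$$
where $\omega_i=\widetilde X_i^{\beta-2}$ and $y_l(p)$ is row $p$ of $\chi_1(A^{(l)})$. ALS has the same form, with $\omega_i=1$ and $y_l(p)=A^{(l)}_p$. For ALS, and for joint MM with $\beta\ne1$, the derivative of $y_l(p)$ with respect to $\mathrm{Num}_l(p)$ is invertible.

**Theorem 5.1 (Joint MM and ALS).** Let $1\le m\le N-1$. One joint CP sweep with $\beta\ne1$ needs $\lceil N/(m+1)\rceil$ passes below $I^{m+1}$. So does one sweep of CP-ALS.

*Proof.* A perturbation of one factor can move many rows of the next $m$ factors independently. The numerators of the following step then range over $\Omega(I^{m+1})$ independent functionals of the data. Thus each pass advances the computation by at most $m+1$ steps. The details are in Appendix C. ∎

For $\beta=1$, one pass is necessary because the first updated factor depends on every entry of $X$.

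## 6. Algorithms and Efficient Tensor Contractions

**Proposition 6.1 (Matching upper bounds).** For CP and Tucker:

1. $K$ block factor updates take $K$ passes with $S=O(I)$, and $\lceil K/2\rceil$ passes with $S=O(I^{N-1})$.
2. For $1\le m\le N-1$, one joint sweep takes $\lceil N/(m+1)\rceil$ passes with $S=O(I^m)$. The same holds for CP-ALS.
3. For $\beta=1$, one joint sweep takes one pass with $S=O(I)$.

*Proof.* Denominators and Gram matrices are computed from the parameters without reading $X$. Entries of $\widehat X$ and $\widetilde X$ are recomputed when needed.

(1) One pass accumulates one numerator. To perform two steps in one pass, process the slices of the first mode in turn. Store the current slice and update its factor row. Then use the stored slice and the new row to accumulate the numerator of the second mode.

(2) Divide the modes into consecutive groups of at most $m+1$, with one pass per group. For a group $a,\dots,a+m$, process the mode-$a$ slices in turn.

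While reading slice $p$, contract $X\odot\widetilde X^{\beta-2}$ with the current transformed factors outside the group. The result $W_p$ has $O(I^m)$ entries and determines $\mathrm{Num}_a(p)$. Update that row, add the outer product of its transform with $W_p$ to a buffer $W$, and discard $W_p$.

After the pass, contractions of $W$ give the other numerators of the group in order. In the last group they also give the core numerator. For ALS, omit the weights and transforms.

(3) At $\beta=1$ we have $\chi_1(Z)=\widetilde Z$. All numerators depend only on the reference and can be accumulated together. ∎

The algorithm in (3) involves no subtraction. On the inputs of Theorem 4.2, floating-point numbers of $O(\log I)$ bits therefore give factor-two accuracy for the joint sweep, with one pass and $O(I\log^2I)$ bits in total.

**Remark 6.2.** For matrices, the construction in (1) already performs a block sweep in one pass with $O(I)$ words. The advantage in reads begins at order three.

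## 7. Conclusions and Future Work

Joint majorization reduces the read complexity of a β-divergence CP sweep to that of least squares, and to a single pass for $\beta=1$. Every exact implementation of a block sweep with workspace $o(I^N)$ needs a number of passes proportional to the order. These results concern the cost of producing the iterates, not their rate of convergence.

Several cases remain open:

- **The intermediate workspace.** Our block bounds differ by up to a factor of two between $S\asymp I^{N-2}$ and $S\asymp I^{N-1}$.
- **Tucker models.** We have not treated unequal ranks or counted the core update in the lower bound. Theorem 5.1 is restricted to CP.
- **Approximation.** Theorem 4.2 does not cover $\beta\ne1$, randomization or adaptive reads.

## Appendix A. Relays and perturbations

In the appendices, $I$ is large and $c>0$ denotes constants independent of $I$.

### A.1 Sets that are read too early

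Fix a sequence of $Q$ reads, at times $1,\dots,Q$. A *relay* consists of disjoint sets of cells $V_1,\dots,V_E$, times $0=t_0\le\dots\le t_E=Q$, and a partition of time into $L$ intervals, such that:

- no cell of $V_e$ is read during $(t_{e-1},t_e]$;
- every $t_e$ is an interval endpoint;
- each interval reads from at most one of the sets $V_e$.

Shrinking the sets preserves these properties. In all our relays, $L$ is bounded independently of $I$.

**Lemma A.1.** Fix $E$ and $H$. Suppose each of $C_1,\dots,C_E$ contains $M$ cells, each read at most $H$ times, and $C_e$ is unread during $(t_{e-1},t_e]$. For large $M$ there is a relay with $V_e\subset C_e$ and $|V_e|\ge cM$, where $c,L$ depend only on $E,H$.

*Proof.* At most $EHM$ reads touch $\bigcup C_e$. Cut time into $L\le8E^2H^2+E+1$ intervals, each containing at most $M/(4EH)$ such reads, with every $t_e$ an endpoint. The *signature* of a cell is the set of intervals in which it is read.

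Choose the $V_e$ successively, each consisting of $\lceil M/(E2^{L+3})\rceil$ cells with a common signature. The earlier signatures cover at most $EH$ intervals, which touch at most $M/4$ cells of $C_e$. The earlier sets contain at most $M/4$ cells. Among the remaining cells of $C_e$, at least $M/2^{L+1}$ share a signature, so the choice is possible. ∎

**Lemma A.2 (Dense relay).** If $Q\le(E-\eta)I^N$, there is a relay with $|V_e|\ge cI^N$ in which no slice meets two of the sets.

*Proof.* Divide time into $E$ nearly equal periods. Each leaves at least $\eta I^N/E-1$ cells unread. At most $\eta I^N/(2E)$ cells are read more than $2E^2/\eta$ times. Discard them and apply Lemma A.1.

Now assign each index of each mode independently and uniformly to one of $E$ pools. Keep the cells of $V_e$ whose indices all lie in pool $e$. Their number has mean $E^{-N}|V_e|$ and variance $O(I^{2N-1})$. By Chebyshev's inequality, some assignment keeps a constant fraction of every set. ∎

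**Lemma A.3 (Aligned relay).** If $Q\le(K-\eta)I^N$, there are mode-$n(j)$ slices $\sigma_j$, $0\le j\le K$, and a relay with $E=K$ such that
$$V_j\subset\sigma_{j-1}\cap\sigma_j,\qquad |V_j|\ge cI^{N-2}.$$

*Proof.* Put $\delta=\eta/(4K(K+N))$. Delete all cells read more than $4K^2/\eta$ times. Then repeatedly empty any slice with at most $\delta I^{N-1}$ remaining cells. The surviving set $\Omega$ has density at least $1-\eta/(4K)-N\delta$. We consider only slices meeting $\Omega$, and write $\sigma_j(i)$ for the mode-$n(j)$ slice through $i$.

Set $\tau_0=0$, and define recursively, allowing the value $\infty$:

- $r_j(i)$ is the time of the first read of $i$ strictly after $\tau_{j-1}(\sigma_{j-1}(i))$;
- $\tau_j(\sigma)$ is the least $t$ for which at most $\delta I^{N-1}$ cells of $\Omega\cap\sigma$ have $r_j(i)>t$.

The pruning ensures that $\tau_j\ge1$ for $j\ge1$. All but $K\delta I^N$ cells of $\Omega$ satisfy $r_j(i)\le\tau_j(\sigma_j(i))$ for every $j$. If every $\tau_K(\sigma)$ were finite, these cells would have $r_1<\dots<r_K<\infty$. This would give $Q\ge(K-\eta/2)I^N$. Hence some slice $\sigma_K$ has $\tau_K(\sigma_K)>t_K:=Q$.

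Proceed backwards. If $t_j<\tau_j(\sigma_j)$, then more than $\delta I^{N-1}$ cells of $\Omega\cap\sigma_j$ have $r_j>t_j$. More than $\delta I^{N-2}$ of them lie in one slice $\sigma_{j-1}$. Put
$$t_{j-1}=\min\{t_j,\ \tau_{j-1}(\sigma_{j-1})-1\}\quad(j\ge2),\qquad t_0=0.$$
At most one of the selected cells is read during $(t_{j-1},t_j]$. Remove it and continue. Lemma A.1 applies to the resulting sets. ∎

### A.2 Perturbations that the program does not see

Fix a generic input near which the program has one execution path, and suppose its reads admit a relay. Freeze the entries outside the relay. Let $x=(x_1,\dots,x_E)$ collect the others, with $x_e\in\mathbb R^{V_e}$. Choose steps $1=j_1<\dots<j_E$ with $K-N<j_E\le K$.

The *state* is the vector of registers. Each interval defines an analytic map from its incoming state and the entries it reads to its outgoing state. Let $U_e(x)\subset\mathbb R^{V_e}$ be spanned by:

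- **(a)** the gradients in $x_e$ of the components of these maps, with the incoming state held fixed, for all intervals ending by $t_{e-1}$;
- **(b)** the vectors $\big(f_j(i)_r\,\mathbb 1[i_{n(j)}=p]\big)_{i\in V_e}$, for $j<j_e$ and all $p,r$.

Then $U_1=0$ and
$$\dim U_e\le D:=LS+KRI.$$
An interval that reads $V_e$ reads no other set of the relay. Thus the vectors (a) depend only on $x_e$ and on the states at endpoints up to $t_{e-1}$.

Let $H_e(x)$ collect the states at endpoints up to $t_e$ and the iterates $\Theta_j$ with $j<j_e$. Recall that $V_e$ is unread during $(t_{e-1},t_e]$. The chain rule, applied along the intervals and along the steps, gives for $v\in U_e^\perp\subset\mathbb R^{V_e}$
$$dH_e\,v=0,\qquad d\mathrm{Num}_{j_e}(p)\,v=\sum_{i\in V_e:\ i_{n(j_e)}=p}v_if_{j_e}(i).\tag{A.1}$$
An *$e$-move* changes only $x_e$ and preserves $H_e$. In particular, it preserves the vectors (a) of $U_{e+1}$.

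**Lemma A.4.** There is a nonempty open set $O$ of generic values of $x$ with the following properties at every $x\in O$.

1. If $\Phi$ is a smooth map and $d\Phi$ is surjective on $U_e(x)^\perp$, then $e$-moves from $x$ within $O$ reach an open set of values of $\Phi$.
2. $d\mathrm{Num}_{j_E}$ vanishes on $U_E(x)^\perp$.

*Proof.* Shrink to an open set on which each $\partial H_e/\partial x_e$ has constant rank. The level set of $H_e$ in the variable $x_e$ is then a manifold, and its tangent space contains $U_e^\perp$ by (A.1). The submersion theorem gives (1).

The final state is part of $H_E$. It contains the factor computed at step $j_E$, which is not overwritten. That factor has invertible derivative with respect to its numerator, so (A.1) gives (2). ∎

Each exact lower bound will contradict Lemma A.4(2). We use two facts from linear algebra.

- **(F1)** For a linear map $\Psi$ on $\mathbb R^V$, the annihilator of $\Psi(U^\perp)$ is $\{\lambda:\Psi^*\lambda\in U\}$. If only vectors supported on $V'\subset V$ are used, $U$ is replaced by its restriction to $V'$.
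- **(F2)** A subspace of codimension at most $q$ in a direct sum projects onto the sum of all but at most $q$ suitably chosen summands.

### A.3 A test instance

Take the diagonal core and $A^{(l)}_{pr}=\zeta^{(r-1)pI^l}$, with $0<\zeta<1$. The product of the factors over a nonempty set of modes is then
$$(1,\kappa_i,\dots,\kappa_i^{R-1}),\qquad\kappa_i=\zeta^{e_i}.\tag{A.2}$$
The positive integers $e_i$ are distinct for cells that differ in those modes. The Vandermonde determinant and Section 3.4 give:

- **(F3)** Generically, any $R$ distinct cells of one mode-$n(j)$ slice have linearly independent vectors $f_j(i)$.

For Tucker, a determinant that is nonzero at the diagonal core is also nonzero at nearby positive cores. We use this without further mention.

## Appendix B. Proofs for block MM

The *ray* of a positive row $a$ is its class under positive scaling. Its first-order change is $\delta a/a$ modulo $\mathbf 1$.

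Let $w$ be a row before its update. A change $\xi$ of its numerator changes the new ray by $\gamma\xi/\mathrm{Num}$ modulo $\mathbf 1$. Since $\langle w,\mathrm{Num}\rangle>0$,
$$\text{the map from }\xi\in w^\perp\text{ to the change of ray is bijective.}\tag{B.1}$$

### B.1 Independence of the weights

Let $V$ consist of cells with index $q$ in mode $n$ and index $p$ in another mode $n'$. Put $w=A^{(n')}_p$. For $\lambda\in\mathbb R^R$ and positive $a\in\mathbb R^R$, define
$$u(a,\lambda)=\big(\widehat X_i^{\beta-2}\langle\lambda,s^{(n')}(i)\rangle\big)_{i\in V},$$
evaluated with $A^{(n)}_q$ replaced by $a$. This is linear in $\lambda$ and homogeneous of degree $\beta-1$ in $a$.

**Lemma B.1.** Suppose $|V|\ge PR$. For generic $\Theta$ and generic $a^1,\dots,a^P$, the relation $\sum_ku(a^k,\lambda^k)=0$ implies $\lambda^k\in\mathbb Rw$ for every $k$.

*Proof.* For $\beta=1$, the kernel of $(\lambda^k)\mapsto\sum_ku(a^k,\lambda^k)$ always contains $\mathcal K=\{(t_kw)_k:\sum_kt_k=0\}$. For $\beta\ne1$, put $\mathcal K=0$. It suffices to find one instance whose kernel equals $\mathcal K$.

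Take $w=\mathbf 1$ and use (A.2) for the other $N-2$ modes. Then $u(a^k,\lambda^k)$ is the vector of values of $g_k^{\beta-2}h_k$ at the points $\kappa_i$, where
$$g_k(\kappa)=\sum_ra^k_r\kappa^{r-1},\qquad h_k(\kappa)=\sum_ra^k_r\lambda^k_r\kappa^{r-1}.$$
Choose the $g_k$ with simple negative roots, no root being shared.

Suppose $\sum_kg_k^{\beta-2}h_k$ vanishes identically near zero. Continue the identity into the upper half-plane and approach a root of $g_k$. The other terms stay bounded and $\beta-2<0$, so $h_k$ vanishes at that root. Hence $h_k=t_kg_k$ and $\sum_kt_kg_k^{\beta-1}=0$. If $\beta\ne1$, the $k$th function alone is singular at the roots of $g_k$, so $t_k=0$. If $\beta=1$, then $\sum_k t_k=0$. The relations among these functions are therefore exactly $\mathcal K$.

It remains to show that evaluation at the $\kappa_i$ is injective on their span, which has dimension $d\le PR$. Choose a basis $\varphi_1,\dots,\varphi_d$ with distinct vanishing orders at zero, and choose $d$ cells. By the strict rearrangement inequality, $\det[\varphi_l(\zeta^{e_i})]$ has a unique term of lowest order in $\zeta$. It is nonzero for small $\zeta>0$. ∎

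### B.2 Proof of Theorem 4.1(2)

Suppose $Q\le(K-\eta)I^N$. Take the aligned relay and put $j_e=e$. We identify a slice with its row index, and let $w_j$ be row $\sigma_j$ just before step $j$. We show by induction that, for each $j$, there is $x\in O$ with
$$d\mathrm{Num}_j(\sigma_j)\,(U_j^\perp)\supset w_j^\perp.\tag{B.2}$$
For $j=1$, this follows from (F3).

Assume (B.2) for $j$. By (B.1) and Lemma A.4(1), $j$-moves reach an open set of rays of the updated row $\sigma_j$. They preserve $U_{j+1}$, because its vectors (b) depend only on $\Theta_0,\dots,\Theta_{j-1}$. On $V_{j+1}\subset\sigma_j\cap\sigma_{j+1}$, the vectors $f_{j+1}(i)$ change only through row $\sigma_j$.

Since $N\ge4$, a sufficiently small constant in $S\le cI^{N-2}$ ensures $R(D+1)\le|V_{j+1}|$. Choose $D+1$ moves whose rows $a^k$ satisfy Lemma B.1. If each admitted $\lambda^k\notin\mathbb Rw_{j+1}$ with $u(a^k,\lambda^k)\in U_{j+1}$, that lemma would give $D+1$ independent vectors in $U_{j+1}$. So one of the moves admits no such $\lambda$. There, (F1) gives (B.2) for $j+1$.

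For $j=K$, (B.2) contradicts Lemma A.4(2), because $R\ge2$. ∎

### B.3 Propagation between consecutive factors

**Lemma B.2.** Let $\mathcal A$ and $\mathcal B$ be sets of $h<I$ rows in modes $n(j)$ and $n(j+1)$. Let $w_p$ denote row $p$ before step $j$. Keeping $X$ and $\Theta_{j-1}$ fixed, perturb $\mathrm{Num}_j$ in the space
$$\mathcal E_{\mathcal A}=\{\xi:\ \xi_p\perp w_p\text{ for }p\in\mathcal A,\ \ \xi_p=0\text{ otherwise}\}.$$
Generically, the induced first-order change of the rays of the rows $\mathcal B$ after step $j+1$ is a bijective function of $\xi$.

*Proof.* We again need only one instance. Take the diagonal core and set all rows of these two modes to $\mathbf 1$. For an index tuple $d$ in the other modes, let $z_d$ be the entrywise product of the corresponding rows. Choose those rows positive, with the matrices $z_dz_d^\top$ spanning the symmetric matrices. There are then coefficients $\alpha_d$ with
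$$\sum_d\alpha_d\frac{z_dz_d^\top}{\langle\mathbf 1,z_d\rangle}=\Lambda:=R\,\mathrm{Id}-\mathbf 1\mathbf 1^\top.$$
Multiplying by $\mathbf 1$ gives $\sum_d\alpha_dz_d=0$.

Let $M$ be an $I\times I$ matrix whose entries sum to zero and whose $\mathcal A\times\mathcal B$ submatrix is the identity. Put
$$X_{pqd}=\widehat X_{pqd}+t\,M_{pq}\,\alpha_d\,\widehat X_{pqd}^{2-\beta}.$$
The added term contributes nothing to any numerator at $\Theta_0$, so all iterates equal $\Theta_0$.

The perturbation changes row $p$ by $\rho_p=\gamma\xi_p/\mathrm{Num}_j(p)$. The resulting change of $\mathrm{Num}_{j+1}(q)$ is affine in $t$. For $q\in\mathcal B$ matched to $p\in\mathcal A$, the coefficient of $t$ is
$$\sum_d\alpha_d\left((\beta-2)\frac{z_d\langle z_d,\rho_p\rangle}{\langle\mathbf 1,z_d\rangle}+z_d\odot\rho_p\right)=(\beta-2)\Lambda\rho_p.$$
By (B.1), this maps $\xi_p$ bijectively onto $\mathbf 1^\perp$, and hence onto the changes of the ray of row $q$. The change of the denominator does not depend on $t$. The determinant in question is thus a polynomial in $t$ with nonzero leading coefficient. It is nonzero for some small $t$ at which $X$ is positive. ∎

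### B.4 Proof of Theorem 4.1(1)

Put $E=\lceil K/2\rceil$ and suppose $Q\le(E-\eta)I^N$. Take a dense relay with $|V_e|\ge4c_1I^N$. Set $j_e=2e-1$ and $h=\lfloor c_1I\rfloor$.

Call a pair $(q,p)$ of rows in modes $n(2e-2)$ and $n(2e-1)$ *rich* if at least $c_1I^{N-2}$ cells of $V_e$ have those indices. Counting shows that at least $2c_1I$ rows $q$ have $h$ or more rich partners. Let $\mathcal B_e$ consist of $h$ such rows. For $q\in\mathcal B_e$, let $\mathcal A_q$ consist of $h$ rich partners.

**Claim.** For every $e$, there are $x\in O$ and a set $\mathcal A$ of $h$ rows such that $d\mathrm{Num}_{2e-1}(U_e^\perp)$ contains a subspace of $\mathcal E_{\mathcal A}$ of codimension at most $h/2$.

For $e=1$, use (F3) with any $\mathcal A_q$. For $e=E$, the claim contradicts Lemma A.4(2), since $\dim\mathcal E_{\mathcal A}\ge h$. It remains to pass from $e$ to $e+1$.

*Step 1: moving many rows.* The set $V_e$ misses the slices $\mathcal B_{e+1}$, so it affects their numerators only through the earlier factors. Apply Lemma B.2, (F2) and Lemma A.4(1). They give $\mathcal B'\subset\mathcal B_{e+1}$, with $|\mathcal B'|\ge h/2$, whose rays after step $2e$ range over a product of open sets under $e$-moves.

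These moves preserve $\Theta_{2e-2}$. They also preserve every row of step $2e-1$ whose slice meets $V_{e+1}$, because that slice misses $V_e$. Hence they preserve $U_{e+1}$. Let $V'$ be the part of $V_{e+1}$ in the slices $\mathcal B'$, and let $U'$ be the restriction of $U_{e+1}$ to $V'$.

*Step 2: counting dimensions.* Put $P=\lfloor c_1I^{N-2}/R\rfloor-1$. For each $q\in\mathcal B'$, choose attainable rays $a_q^0,\dots,a_q^P$ that satisfy Lemma B.1 on every rich pair $(q,p)$. For $1\le k\le P$, choose a move $(q,k)$ that gives row $q$ the ray $a_q^k$ and every other $q'\in\mathcal B'$ the ray $a_{q'}^0$. At that move, define
$$\mathcal L^{q,k}=\Big\{\lambda\in(\mathbb R^R)^I:\ \big(\langle\lambda_{i_{n(2e+1)}},f_{2e+1}(i)\rangle\big)_{i\in V'}\in U'\Big\}.$$

Summing the displayed vectors defines a linear map $\bigoplus_{q,k}\mathcal L^{q,k}\to U'$. Take an element $(\lambda^{q,k})$ of its kernel, and restrict the relation to the cells of a rich pair $(q,p)$. By homogeneity, the terms with $q'\ne q$ combine into one vector $u(a_q^0,\cdot)$. Lemma B.1 now gives $\lambda_p^{q,k}\in\mathbb Rw_p$. Thus $\lambda^{q,k}$ vanishes as a functional on $\mathcal E_{\mathcal A_q}$.

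Let $d_{q,k}$ be the dimension of the restriction of $\mathcal L^{q,k}$ to $\mathcal E_{\mathcal A_q}$. The preceding paragraph implies $\sum_{q,k}d_{q,k}\le\dim U'\le D$. If the constant in $S\le cI^N$ is small enough, then $D\le h^2P/4$, so some $d_{q,k}\le h/2$. By (F1), the claim holds for $e+1$ at that move, with $\mathcal A=\mathcal A_q$. ∎

## Appendix C. Proof for joint MM and ALS

Here $K=N$, and step $j$ updates mode $j$.

**Lemma C.1.** Suppose $a+m\le N$ and $mk\le I-R$. Let $\mathcal A$ consist of $mk$ rows of mode $a$, and let $\mathcal T$ consist of $R$ cells from each of their slices. For $1\le l\le m$, let $\mathcal B_l$ consist of $k$ rows of mode $a+l$. Generically, with $\Theta_{a-1}$ held fixed, the derivative of
$$\Phi=\big(y_{a+l}(q)\big)_{1\le l\le m,\ q\in\mathcal B_l}$$
with respect to the entries of $X$ on $\mathcal T$ is invertible.

*Proof.* Split $\mathcal A$ into sets $\mathcal A_1,\dots,\mathcal A_m$ of size $k$, and match $\mathcal A_l$ with $\mathcal B_l$. Take a generic $\Theta_0$.

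In each of these modes, reserve $R$ unselected rows. For a selected row $p$, subtract from its coordinate vector a combination of the reserved coordinate vectors. Choose the combination so that the result $u_p$ is orthogonal to all columns of that factor.

For each matched pair $(p,q)$, form the outer product of $u_p$, $u_q$, and the first coordinate vector in every other mode. Let $Y$ be the sum of these tensors, and put $X=\widehat X(\Theta_0)+tY/\omega$.

A term of $Y$ vanishes when either of its two distinguished modes is contracted with a factor column. Hence all iterates equal $\Theta_0$. Moreover, $t$ enters the partial derivatives $\partial\mathrm{Num}_j/\partial y_{j'}$, for $j'<j$, only when $j'=a$. On the rows $\mathcal B_l$ and columns $\mathcal A$, its coefficient is the chosen matching, with positive diagonal $R\times R$ blocks.

By (F3), perturbations on $\mathcal T$ correspond bijectively to changes of $y_a$ supported on $\mathcal A$. In these coordinates $d\Phi$ is affine in $t$. The coefficient of $t$ is block lower triangular with respect to $(\mathcal A_l)$ and $(\mathcal B_l)$, because changes propagate only to later steps. Its diagonal blocks are invertible. Thus $d\Phi$ is invertible for some small $t$. ∎

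*Proof of Theorem 5.1.* Put $E=\lceil N/(m+1)\rceil$ and $j_e=(e-1)(m+1)+1$. Suppose $Q\le(E-\eta)I^N$, and take a dense relay with density at least $c_1$. If $E=1$, perturbing one cell already contradicts Lemma A.4(2). Assume $E\ge2$, and set $k=\lfloor c_1I/(2m)\rfloor$.

*Step 1: trimming the relay.* For $e\ge2$, averaging gives sets $\mathcal B_{e,1},\dots,\mathcal B_{e,m}$ of $k$ indices in modes $j_e-m,\dots,j_e-1$, within which $V_e$ still has density at least $c_1$. For at least $c_1I/2\ge mk$ indices of mode $j_e$, the corresponding density is at least $c_1/2$. For $mk$ of these indices, fix the indices in all remaining modes so as to retain that density.

We may therefore assume that $V_e$ is a union of sets $V_{e,t}$, $1\le t\le mk$, in distinct mode-$j_e$ slices. Each has at least $c_1k^m/2$ cells, and they differ only within the box $\prod_l\mathcal B_{e,l}$. For $e=1$, keep $R$ cells in each of $mk$ mode-1 slices.

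For $e\ge2$, define $\Psi_e:\mathbb R^{V_e}\to(\mathbb R^R)^{mk}$ by
$$\Psi_e(v)_t=\sum_{i\in V_{e,t}}v_i\,\omega_i\bigodot_{l<j_e}y_l(i_l).$$
By (5.1), a perturbation $v\in U_e^\perp$ affects steps $j_e,\dots,N$ to first order only through $\Psi_e(v)$. For $e<E$, let $\Phi_e$ collect the rows $y_{j_e+l}(q)$ with $q\in\mathcal B_{e+1,l}$.

We prove by induction that, at suitable points of $O$,
$$\operatorname{codim}\Psi_e(U_e^\perp)\le c_1k/4\qquad(2\le e\le E),\tag{C.1}$$
$$\operatorname{codim}d\Phi_e(U_e^\perp)\le c_1k/4\qquad(1\le e<E).\tag{C.2}$$
Lemma C.1 gives (C.2) for $e=1$. It also shows that the linear map taking $\Psi_e(v)$ to $d\Phi_e\,v$ is surjective, so (C.1) implies (C.2). It remains to derive (C.1) for $e+1$ from (C.2) for $e$.

*Step 2: a fixed small subspace.* Write $a=j_e$. By (F2) and Lemma A.4(1), after discarding at most $c_1k/4$ rows, the remaining rows of $\Phi_e$ range over an open set under $e$-moves. Delete the cells of $V_{e+1}$ that use a discarded row. Each remaining set $V'_t\subset V_{e+1,t}$ has at least $c_1k^m/4$ cells. Let $V'=\bigcup_tV'_t$.

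The moves preserve $y_1,\dots,y_{a-1}$. They also preserve every row of $y_a$ whose slice meets $V'$, since that slice misses $V_e$. Thus, on $V'$, the vectors (a) of $U_{e+1}$ are fixed, as are its vectors (b) with $j\le a$.

For $a<j\le a+m$ and a given component $r$, each vector (b) is a fixed vector multiplied by a function of $(i_{a+1},\dots,i_j)$. Consequently, throughout the moves, the restriction of $U_{e+1}$ to $V'$ lies in a fixed subspace $\overline U$ with
$$\dim\overline U\le LS+NRI^m.$$

*Step 3: counting dimensions.* Up to fixed nonzero coordinate weights, the functional $v\mapsto\Psi_{e+1}(v)_{t,r}$ is the restriction to $V'_t$ of the rank-one tensor $\bigotimes_{l=1}^my_{a+l}(\cdot)_r$. Rank-one tensors with factors in any open set span $\mathbb R^{V'_t}$, and different components $r$ have independent factors.

We can therefore choose $P=\lfloor c_1k^m/(4R)\rfloor$ generic moves such that, for every $t$, their $PR$ functionals are linearly independent. At these moves the maps $\Psi_{e+1}^*$, restricted to $V'$, are injective, and their ranges form a direct sum. One of the ranges meets $\overline U$ in dimension at most
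$$\frac{LS+NRI^m}{P}\le\frac{c_1k}{4},$$
provided the constant in $S\le cI^{m+1}$ is small enough. Now (F1) gives (C.1) for $e+1$.

Finally, (C.1) for $e=E$ gives $v\in U_E^\perp$ with $\Psi_E(v)\ne0$. The sets $V_{E,t}$ lie in distinct slices and the reference factors are positive, so $d\mathrm{Num}_{j_E}v\ne0$. This contradicts Lemma A.4(2). ∎

## Appendix D. Proof of the finite-precision bound

Suppose $Q\le(N-\eta)I^N$, and take the aligned relay with $K=N$. The *free modes* of $V_j$ are the $N-2$ modes not fixed by $\sigma_{j-1}\cap\sigma_j$. Put $d=N\lceil\log_2I\rceil$, so that $R=2dN$.

**Step 1: addresses.** In every mode, distribute the indices other than those of the $\sigma_j$ randomly among $N+1$ pools. As in Lemma A.2, we may assume that all free indices of $V_j$ lie in pool $j$ and that $|V_j|\ge cI^{N-2}$. We may also assume that pool $N+1$ has at least $R$ indices in every mode.

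Choose one free mode of $V_j$. Give each of its indices an independent uniform *group*, out of $\lfloor I/\log^3I\rfloor$ possibilities, and an independent uniform *channel* $(b,v)\in[d]\times\{0,1\}$. There are $\Omega(I^{N-3})$ fibers in this mode containing $\Omega(I)$ cells of $V_j$. Such a fiber misses a given group–channel pair with probability $e^{-\Omega(\log^2I)}$. Hence there is an assignment for which none of them misses any pair.

An *address* is one of these fibers together with a group. For every $j$, retain the same number
$$M\ge cI^{N-2}/\log^3I$$
of addresses, with one designated cell per channel. Encode an address by $d$ bits, each depending on only one index of the cell.

The input contains tables $g_j$ mapping addresses of $V_j$ to addresses of $V_{j+1}$. The last table takes values in any $M$ distinct $d$-bit strings. Fix an address $z_0$ of $V_1$, and put $z_j=g_j(z_{j-1})$.

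**Step 2: the tensor and the initialization.** Index the components by $(j,b,v)$, and call $j$ the *level*. Give each component a private index from pool $N+1$ in every mode. Its factors are supported on these private indices and on:

- the indices of $\sigma_{j-1}$ and $\sigma_j$, and the pool-$j$ indices in the free modes of $V_j$, restricted to channel $(b,v)$;
- if $j<N$, the index of $\sigma_{j+1}$, and the pool-$(j+1)$ indices in the free modes of $V_{j+1}$, restricted to addresses whose bit $b$ equals $v$.

Among relay cells, the component is positive exactly on channel $(b,v)$ of $V_j$ and on the cells of $V_{j+1}$ whose address has bit $b$ equal to $v$. Call its factor entry in row $\sigma_j$ its *key*.

Let $\rho=I^{-C_1}$, where $C_1$ is a large integer depending on $N$. Set
$$\epsilon_j=\rho^{(2N+2)j},\qquad k_j=2(N-j)+1.$$
Initialize the keys of level 1 to one and those of level $j\ge2$ to $\epsilon_{j-1}\rho^{k_j+1}$. Initialize all other supported entries to one.

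At address $z$ of $V_j$, give the designated cell of channel $(b,v)$ the value $\epsilon_j$ if bit $b$ of $g_j(z)$ differs from $v$. For $j=1$, use only the address $z_0$.

For each component, also put the value one at its all-private cell. Do the same at each cell obtained from it by replacing one index with a supported index other than the key. Only that component is positive at these auxiliary cells. All remaining entries of $X$ are zero. Every input entry has $O(\log I)$ bits.

**Step 3: the sweep follows the pointers.** At $\beta=1$, a block update divides each $X_i$ among the components in proportion to their values at $i$. It then sets each component's marginal in the active mode equal to its assigned mass. It preserves the normalized factors in the other modes, and it preserves positivity of the reconstruction on the support of $X$.

The auxiliary cells keep each component's total mass between $1$ and $I^{O(1)}$. They also keep all its supported normalized entries, except the key, above $I^{-O(1)}$. Here and below, these exponents depend only on $N$.

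Let $\mu_{j,b,v}$ be the mass assigned to the key at step $j$. On a supported relay cell, the component's value is therefore within a factor $I^{O(1)}$ of its initial key before step $j$, and of $\mu_{j,b,v}$ afterwards. We claim that
$$\mu_{j,b,v}\ge\epsilon_j/2\ \text{ if }(z_j)_b\ne v,\qquad
\mu_{j,b,v}\le\epsilon_j\rho^{k_j}\ \text{ if }(z_j)_b=v.\tag{D.1}$$

The key receives mass only from $V_j$ and, if $j<N$, from $V_{j+1}$. The latter contributes at most $I^N\epsilon_j\rho^{2N+2}$. On $V_1$, each cell belongs to just one component. This proves (D.1) for $j=1$.

Let $j\ge2$. At address $z_{j-1}$, every supported component of level $j-1$ is in the second case of (D.1). Together they have value at most $I^{O(1)}\epsilon_{j-1}\rho^{k_j+2}$. The level-$j$ component has value at least $I^{-O(1)}\epsilon_{j-1}\rho^{k_j+1}$, so it receives at least half the mass.

At any other address, some supported component of level $j-1$ is in the first case. The level-$j$ share is then at most $I^{O(1)}\rho^{k_j+1}$. Summing over cells proves (D.1) when $C_1$ is large enough.

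The final key entries of $A^{(N)}$ are within a factor $I^{O(1)}$ of the masses $\mu_{N,b,v}$. Since $k_N=1$, factor-two approximations of them determine $z_N$.

**Step 4: eliminating the rounds.** This is the classical deterministic pointer-chasing argument; see [11, 12]. Let the program have $S$ bits, with $LS\le M/2$. At time $t_{j-1}$, maintain a family of inputs with these properties:

- $g_1,\dots,g_{j-1}$ are fixed;
- the other tables range independently over sets of density at least $2^{-S\ell}$, where $\ell$ is the number of elapsed intervals;
- the program's state is the same throughout the family;
- $z_j$ takes more than $M/2$ values.

They hold initially. During $(t_{j-1},t_j]$, the table $g_j$ is not read. Each interval reads at most one other table. If that table is still variable, restrict it to the values producing the most frequent outgoing state. This loses a factor of at most $2^S$.

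At time $t_j$, with $j<N$, the remaining tables $g_{j+1}$ have density at least $2^{-LS}$. There are therefore at most $LS$ addresses at which they take $M/2$ or fewer values. Fix $g_j$ so that $z_j$ avoids these addresses. This restores the four properties for $j+1$.

At time $t_N=Q$, two inputs have the same final state and different values of $z_N$. This contradicts Step 3 and proves Theorem 4.2. ∎
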